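\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage[titlenumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Lb}{\bar{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}[1]{\mathbf{tr}\left(#1\right)}
\newcommand{\expec}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Hopt}{\hat{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Approximation Scheme for Consensus Networks with Noise-Corrupted Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to place $k$ leaders in a consensus network, with noise acting on leaders and followers alike, so that the total steady-state variance is smallest. The guarantee that follows from submodularity has an additive error that can be far larger than the optimum. We show that, on every network and for arbitrary leader gains, a deterministic polynomial-time algorithm finds a shortlist of $O(k/\eps^3)$ nodes that contains a leader set within a factor $1+\eps$ of optimal. Searching the shortlist gives a $(1+\eps)$-approximation in time $(O(1/\eps^3))^k$ times a fixed polynomial. Under standard complexity hypotheses, this running time has the best possible form in both $k$ and $\eps$.
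\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{eader-follower} consensus is a basic model for formation control, clock synchronization, and distributed estimation. A few nodes, the \emph{leaders}, have access to a reference value, and the others track it by averaging with their neighbors. When the nodes are disturbed by noise, the tracking error is measured by the total steady-state variance $H(S)$ of the node states, known as the \emph{network coherence}. It depends on the leader set $S$, and the \emph{leader selection problem} asks for a set of $k$ leaders that attains the least value $\Hopt$. Exhaustive search in a network of $n$ nodes examines $\binom{n}{k}$ sets.

The problem was posed for noise-free leaders in~\cite{PB10} and for noise-corrupted leaders in~\cite{LFJ14}, which gives convex relaxations and greedy and swap heuristics. Optimal leaders in some special graphs were identified in~\cite{FL16}. The first guarantees for noise-corrupted leaders are due to Mackin and Patterson~\cite{MP17}. They showed that $H$ can be expressed through a submodular function, and deduced from~\cite{NWF78} that the greedy set $S_g$ satisfies
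\begin{equation}
H(S_g)\le\left(1-\frac1e\right)\Hopt+\frac{B}{e}, \label{old.eq}
\end{equation}
where $B$ is twice the coherence of the worst single leader. The ratio $B/\Hopt$ can be arbitrarily large.

Related guarantees have the same form. For noise-free leaders, supermodularity was proved in~\cite{MS12,CBP14}. The works~\cite{LPSYZ18,XZ25} give fast algorithms that achieve a fraction of about $1-\frac{k}{k-1}\cdot\frac1e$ of the best possible reduction in variance. (A multiplicative bound for the greedy algorithm is stated in~\cite{MS12}, but the theorem of~\cite{NWF78} invoked there controls the reduction in variance, not the variance itself.) Further supermodularity results appear in~\cite{MA18,I26}, and their limits are examined in~\cite{C26}. Factors of $1+\eps$ are known under extra assumptions. There is a dynamic program for noise-free leaders in graphs of bounded treewidth~\cite{MS12}, and methods from experimental design apply when $k$ is large compared with an effective dimension~\cite{DLM20}.

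In this work, we remove the additive term in (\ref{old.eq}) and reach the factor $1+\eps$ on all graphs. Our main result, Theorem~\ref{main.thm}, is a polynomial-time algorithm that discards all but $O(k/\eps^3)$ nodes and retains a set $S$ of $k$ leaders with
\[
H(S)\le(1+\eps)\Hopt .
\]
This set is then found among $(O(1/\eps^3))^k$ candidates, a number that does not depend on $n$. For fixed $\eps$, the total time is polynomial whenever $k=O(\log n)$. It is exponential in $k$ in general, and Theorem~\ref{hard.thm} shows that this is unavoidable under standard hypotheses. Submodularity alone cannot give such a result. Under the Gap Exponential Time Hypothesis, the factor $1-1/e$ for maximum coverage cannot be improved in time $\phi(k)\,\mathrm{poly}(n)$ for any function $\phi$~\cite{CGKLL19}.

Our shortlist is in the spirit of approximate centroid sets~\cite{M00} and approximate kernels~\cite{LPRS17}; a result of the same shape for maximum $k$-vertex cover appears in~\cite{M19}. To our knowledge, no such result was known for leader selection, with either kind of leader. Our main tool is an inequality that relates the cost of moving leaders to the resistance curvature of Devriendt and Lambiotte~\cite{DL22}.

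Section~\ref{prelim.sec} gives the model and the facts about electrical networks that we need. Section~\ref{analysis.sec} proves the structural inequalities. Section~\ref{algorithms.sec} presents the algorithm, its guarantee, and the lower bounds. Section~\ref{numex.sec} works through an example, and Section~\ref{conclusion.sec} concludes.

\section{Preliminaries}\label{prelim.sec}

\subsection{System Model}
Let $G=(V,E)$ be a connected, undirected graph with $n\ge2$ nodes, positive edge weights, and Laplacian $L$. Node $v$ has a gain $\kappa_v>0$, which it uses if it is a leader. For a nonempty leader set $S$, the states obey
\[
\dot x=-Q_Sx+w,\qquad Q_S=L+\sum_{v\in S}\kappa_ve_ve_v^\top,
\]
where $w$ is white noise of unit intensity and $e_v$ is a standard basis vector. The coherence is~\cite{LFJ14}
\[
H(S)=\lim_{t\to\infty}\sum_{v\in V}\expec{x_v(t)^2}=\frac12\tr{Q_S^{-1}}.
\]
Given $1\le k\le n$, the problem is
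\begin{equation}
\begin{array}{ll}
\text{minimize} & H(S)\\
\text{subject to} & 1\le|S|\le k.
\end{array}\tag{LS}\label{LS.eq}
\end{equation}
We write $\Hopt$ for its optimal value and $B=\max_{v}\tr{Q_{\{v\}}^{-1}}$.

The model of~\cite{MP17} is the case of unit edge weights. We also allow $\kappa_v=\infty$, with $Q_S^{-1}$ defined as a limit, which covers noise-free leaders. Finite data are rational, and ``polynomial'' refers to the length of the input.

\subsection{Background}
It is convenient to turn gains into edges.

\begin{definition}
The \emph{extended graph} is obtained from $G$ by attaching to each $v\in V$ a new node $v'$, through an edge of weight $\kappa_v$. If $\kappa_v=\infty$, we instead set $v'=v$. The nodes $v'$ are called \emph{terminals}, and they form the set $F$. The extended graph has node set $W$ and Laplacian $\Lb$.
\end{definition}

For nonempty $T\subseteq W$, let $P_T$ be the inverse of the principal submatrix of $\Lb$ indexed by $W\setminus T$, padded with zero rows and columns on $T$. Define
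\[
c(T)=\sum_{v\in V}P_T(v,v).
\]
Let $S'=\{v':v\in S\}$. Eliminating the pendant terminals outside $S'$ shows that $c(S')=2H(S)$. Thus (\ref{LS.eq}) is the problem of minimizing $c$ over sets of at most $k$ terminals. We abbreviate $T\cup\{u\}$ and $T\setminus\{u\}$ to $T+u$ and $T-u$.

We use the following standard facts~\cite[Ch.~2]{LP16}. The matrix $P_T$ is symmetric and positive semidefinite, and
\begin{equation}
0\le P_T(u,w)\le P_T(u,u)\quad\text{for all }u,w. \label{max.eq}
\end{equation}
The matrix $\Pi_T=I-P_T\Lb$ is stochastic. Its entry $\Pi_T(u,t)$ is the probability that the weighted random walk started at $u$ first meets $T$ at $t$. We write $\pi_T(u)=\Pi_T^\top e_u$ for this distribution on $T$, so that
\begin{equation}
\Lb P_Te_u=e_u-\pi_T(u). \label{flow.eq}
\end{equation}
The \emph{energy} of a vector $z$ whose entries sum to zero is $\En(z)=z^\top\Lb^\dagger z$.

\begin{proposition}\label{facts.prop}
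Let $\emptyset\ne T\subseteq U\subseteq W$, let $u\notin T$, and let $\one^\top z=0$. Then
\begin{align}
P_T&=P_U+\Pi_UP_T=P_U+\Pi_UP_T\Pi_U^\top, \label{nest.eq}\\
P_Te_u&=P_T(u,u)\,\Pi_{T+u}e_u, \label{col.eq}\\
P_T-P_{T+u}&=P_Te_ue_u^\top P_T/P_T(u,u), \label{rank.eq}\\
\En(z)&=\En(\Pi_T^\top z)+z^\top P_Tz. \label{pyth.eq}
\end{align}
\end{proposition}
\begin{IEEEproof}
We have $(I-\Pi_U)P_T=P_U\Lb P_T=P_U(I-\Pi_T^\top)=P_U$, since $P_U$ annihilates vectors supported on $U$. This is the first identity in (\ref{nest.eq}). Substituting its transpose into its right side and using $\Pi_UP_U=0$ gives the second. For $U=T+u$, the only nonzero entry of $P_T$ in $U\times U$ is $P_T(u,u)$, so (\ref{nest.eq}) gives (\ref{col.eq}) and (\ref{rank.eq}). Finally, $z=\Pi_T^\top z+\Lb P_Tz$. The cross term in the energy is $2(\Pi_T^\top z)^\top P_Tz=0$, and $P_T\Lb P_T=P_T$. This gives (\ref{pyth.eq}).
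\end{IEEEproof}

By (\ref{nest.eq}), the entries of $P_T$ do not increase when $T$ grows. By (\ref{pyth.eq}), every probability vector $x$ supported on $T$ satisfies Thomson's principle,
\begin{equation}
P_T(v,v)\le\En(e_v-x),\ \text{ with equality if }x=\pi_T(v). \label{thomson.eq}
\end{equation}
The \emph{benefit} of adding $u\notin T$ is $g_T(u)=c(T)-c(T+u)$. By (\ref{col.eq}) and (\ref{rank.eq}),
\begin{equation}
g_T(u)=\frac{\sum_{v\in V}P_T(v,u)^2}{P_T(u,u)}=P_T(u,u)\sum_{v\in V}\Pi_{T+u}(v,u)^2. \label{benefit.eq}
\end{equation}
Both factors on the right are non-increasing in $T$. This recovers the diminishing returns property proved in~\cite{MP17}, and it implies
\begin{equation}
c(T)-c(T\cup O)\le\sum_{o\in O\setminus T}g_T(o). \label{submod.eq}
\end{equation}

\section{Leader Selection and Resistance Curvature}\label{analysis.sec}

Our plan is to move each optimal leader into a small set $T$ by letting it follow a random walk until it meets $T$. The following quantity determines the cost of this move.

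\begin{definition}
For nonempty $T\subseteq W$, the \emph{spread} and the \emph{excess} of a node $u$ are
\begin{align*}
\sigma_T(u)&=\sum_{t\in T}\Pi_T(u,t)\,\En\big(e_t-\pi_T(u)\big),\\
\delta_T(u)&=\sigma_T(u)-P_T(u,u).
\end{align*}
\end{definition}
Both vanish when $u\in T$. We first show that the excess is the potential of a single charge distribution that does not depend on $T$. Let $d$ be the vector of diagonal entries of $\Lb^\dagger$, and set
\[
p=\tfrac12\Lb d+\tfrac1{|W|}\one,\qquad p_T=\Pi_T^\top p .
\]
The vector $p$ is the resistance curvature of~\cite{DL22}. The vector $p_T$ is supported on $T$, and $\one^\top p_T=\one^\top p=1$.

\begin{proposition}\label{curv.prop}
For every nonempty $T\subseteq W$, $\delta_T=-2P_Tp$. If $|T|\ge2$ and $t\in T$, then
\begin{equation}
p_T(t)=\frac{(P_{T-t}\,p)(t)}{P_{T-t}(t,t)}\le\frac12 . \label{half.eq}
\end{equation}
\end{proposition}
\begin{IEEEproof}
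Fix $u$ and let $\pi=\pi_T(u)$. Expanding the quadratic forms and using (\ref{thomson.eq}),
\begin{align*}
\sigma_T(u)&=(\Pi_Td)(u)-\pi^\top\Lb^\dagger\pi,\\
P_T(u,u)&=d(u)-\pi^\top\Lb^\dagger\pi-2\pi^\top\Lb^\dagger(e_u-\pi).
\end{align*}
By (\ref{flow.eq}), $\Lb^\dagger(e_u-\pi)$ is $P_Te_u$ minus its mean. It therefore equals $-(P_T\one)(u)/|W|$ at every node of $T$. Since $\Pi_Td-d=-P_T\Lb d$, subtraction gives
\[
\delta_T(u)=-(P_T\Lb d)(u)-\tfrac{2}{|W|}(P_T\one)(u)=-2(P_Tp)(u).
\]

The equality in (\ref{half.eq}) follows from (\ref{col.eq}). Its numerator is $-\frac12\delta_{T-t}(t)$, which is at most $\frac12P_{T-t}(t,t)$ because the spread is nonnegative.
\end{IEEEproof}

For nonempty sets $O,T\subseteq W$, define
\[
b_O(o)=\sum_{v\in V}\Pi_O(v,o)^2,\qquad
\Gamma_T(O)=\sum_{v\in V}\pi_O(v)^\top P_Te_v .
\]
Note that $\sum_{o\in O}b_O(o)\le n$.

\begin{theorem}\label{move.thm}
For all nonempty $O,T\subseteq W$, there is a nonempty $Z\subseteq T$ with $|Z|\le|O|$ and
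\begin{equation}
c(Z)\le c(O)+2\Gamma_T(O)+\sum_{o\in O}b_O(o)\,\delta_T(o). \label{move.eq}
\end{equation}
Moreover,
\begin{equation}
\sum_{o\in O}b_O(o)P_T(o,o)\le c(O)+2\Gamma_T(O). \label{share.eq}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Independently for each $o\in O$, draw a node $t_o$ from $\pi_T(o)$, and let $Z=\{t_o:o\in O\}$. Fix $v\in V$ and write $x=\pi_O(v)$. The vector $\tilde x=\sum_ox(o)e_{t_o}$ is a probability vector on $Z$ with mean $\Pi_T^\top x$. By (\ref{thomson.eq}) and independence,
\begin{align}
\expec{P_Z(v,v)}&\le\expec{\En(e_v-\tilde x)}\nonumber\\
&=\En(e_v-\Pi_T^\top x)+\sum_{o\in O}x(o)^2\sigma_T(o). \label{biasvar.eq}
\end{align}

Let $y=\Pi_T^\top(e_v-x)$. Applying (\ref{pyth.eq}) to $e_v-\Pi_T^\top x$ and to $e_v-x$ gives
\begin{align}
\En(e_v-\Pi_T^\top x)&=\En(y)+P_T(v,v), \label{first.eq}\\
P_O(v,v)&=\En(y)+P_T(v,v)\nonumber\\
&\qquad-2x^\top P_Te_v+x^\top P_Tx. \label{second.eq}
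\end{align}
The entries of $x$ and $P_T$ are nonnegative, so
\begin{equation}
x^\top P_Tx\ge\sum_{o\in O}x(o)^2P_T(o,o). \label{diag.eq}
\end{equation}
Combining (\ref{biasvar.eq})--(\ref{diag.eq}),
\[
\expec{P_Z(v,v)}\le P_O(v,v)+2x^\top P_Te_v+\sum_{o\in O}x(o)^2\delta_T(o).
\]
Summing over $v$ shows that (\ref{move.eq}) holds in expectation, and hence for some outcome $Z$.

For (\ref{share.eq}), drop the nonnegative terms $\En(y)$ and $P_T(v,v)$ from (\ref{second.eq}), apply (\ref{diag.eq}), and sum over $v$.
\end{IEEEproof}

We also need to know that a large set always has a member that is cheap to remove.

\begin{proposition}\label{remove.prop}
Let $A,O\subseteq W$ be nonempty with $|A|>|O|$. Then
\[
(|A|-|O|)\min_{t\in A}g_{A-t}(t)\le c(A)+c(O).
\]
\end{proposition}
\begin{IEEEproof}
For $t\in A$, let $\rho_t=P_O(t,t)/P_{A-t}(t,t)$. By (\ref{flow.eq}) and (\ref{col.eq}),
\[
\Lb\,\Pi_Ae_t=\big(e_t-\pi_{A-t}(t)\big)/P_{A-t}(t,t).
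\]
Since $P_O$ is entrywise nonnegative,
\begin{align*}
\rho_t&\ge e_t^\top P_O\Lb\,\Pi_Ae_t=e_t^\top(I-\Pi_O)\Pi_Ae_t\\
&\ge1-\sum_{o\in O}\Pi_A(o,t).
\end{align*}
Hence $\sum_{t\in A}\rho_t\ge|A|-|O|$. By (\ref{benefit.eq}),
\begin{align*}
\sum_{t\in A}\rho_t\,g_{A-t}(t)&=\sum_{v\in V}\sum_{t\in A}\Pi_A(v,t)^2P_O(t,t)\\
&\le\sum_{v\in V}\pi_A(v)^\top P_O\,\pi_A(v).
\end{align*}
To bound one term, let $\pi=\pi_A(v)=e_v-\Lb P_Ae_v$. Using $P_O\Lb=I-\Pi_O$, $\pi^\top P_A=0$, and (\ref{max.eq}),
\begin{align*}
\pi^\top P_O\pi&=\pi^\top P_Oe_v+\pi^\top\Pi_OP_Ae_v\\
&\le P_O(v,v)+P_A(v,v).
\end{align*}
Summing over $v$ completes the proof.
\end{IEEEproof}

\subsection*{A note on the proof method.}
Theorem~\ref{move.thm} asks two things of a shortlist $T$. Every terminal outside it should have a small benefit, which controls $\Gamma_T(O)$, and at most a small positive excess. Small benefits alone do not suffice, as Section~\ref{numex.sec} shows.

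The second condition is easy to picture on a tree, where $p(u)=1-\frac12\deg(u)$. If $T$ contains all branch points of the subtree that it spans, then no node has positive excess, and adding the branch points at most doubles $T$. This is the least-common-ancestor closure used in kernelization~\cite{FLMS12}. We build an approximate version for arbitrary graphs. The bound (\ref{half.eq}) takes the place of the fact that a tree has fewer branch points than leaves.

\section{Algorithms}\label{algorithms.sec}
We now construct the shortlist, prove its guarantee, and give lower bounds on the time needed for any such guarantee.

\subsection{Algorithm Descriptions}
The Shortlist Algorithm, given in Algorithm~\ref{short.alg}, has three stages.

The \emph{anchor} stage finds a set $A$ of $O(k/\eps^2)$ terminals outside which all benefits are small. It is a swap algorithm like those of~\cite{LFJ14,MP17}, run with a larger budget and a stopping tolerance.

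The \emph{prune} stage starts from $K=F$ and deletes terminals outside $A$ that have nonnegative curvature $p_K$. The same kind of deletion is used in state elimination for optimal stopping~\cite{S99}. The set $K$ may still be large, but the negative curvature $\mu$ that remains on $K\setminus A$ has total mass less than $|A|/2$.

The \emph{thin} stage selects a small set $T$ with $A\subseteq T\subseteq K$ for which the potential $P_T\mu$ is small. For $u\in K\setminus A$, it uses the quantities
\begin{align}
\nu(u)&=P_A(u,u)+c(A)/n, \label{nu.eq}\\
\omega_T(u)&=\frac{(P_{T-u}\,\mu)(u)^2}{P_{T-u}(u,u)}. \label{omega.eq}
\end{align}
Here $T-u=T$ if $u\notin T$. In the analysis, we define $\nu$ by (\ref{nu.eq}) on all of $W$.

The Search Algorithm runs Algorithm~\ref{short.alg}, evaluates $H$ on every $k$-element subset of the shortlist, and returns the best subset.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
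\SetKwInOut{Output}{Output}
\SetAlgoNoLine
\DontPrintSemicolon
\Input{$G$, $\kappa$, budget $k$, accuracy $\eps\in(0,1]$}
\Output{Shortlist of nodes}
$\eta\gets1/\lceil10/\eps\rceil$, \ $m\gets3k+4k/\eta^2$\;
\lIf{$n\le m$}{return $V$}
\BlankLine
\textbf{Anchor:} $A_0\gets$ any set of $m-1$ terminals\;
\Repeat{$g_{A_0}(t)\ge\theta/2$}{
 $u\gets\arg\max_{u\in F\setminus A_0}g_{A_0}(u)$\;
 $\theta\gets g_{A_0}(u)$, \ $A\gets A_0+u$\;
 $t\gets\arg\min_{t\in A}g_{A-t}(t)$, \ $A_0\gets A-t$\;
}
\BlankLine
\textbf{Prune:} $K\gets F$\;
\While{some $t\in K\setminus A$ has $p_K(t)\ge0$}{$K\gets K-t$\;}
$\mu\gets-p_K$ on $K\setminus A$, and $0$ elsewhere\;
\BlankLine
\textbf{Thin:} $T\gets A$\;
\While{one of these moves is available, make one}{
 add $u\in K\setminus T$ with $\omega_T(u)>\eta^2\nu(u)$\;
 delete $u\in T\setminus A$ with $\omega_T(u)<\eta^2\nu(u)/4$\;
}
return $\{v\in V:v'\in T\}$
\caption{Shortlist Algorithm for $k$-leader selection.}\label{short.alg}
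\end{algorithm}

\subsection{Performance Bounds}
We analyze the stages in order, assuming $n>m$. Every number computed by the algorithm is obtained from the input and a few subsets of $W$ by rational linear algebra, so it has polynomial length. It is therefore enough to count iterations.

\begin{proposition}\label{anchor.prop}
The anchor stage stops after polynomially many iterations, with $|A|=m$. For every nonempty $O\subseteq F$ with $|O|\le k$,
\begin{equation}
k\max_{u\in F\setminus A}g_A(u)\le\eta^2c(O),\quad c(A)\le(1+\eta^2)c(O). \label{anchor.eq}
\end{equation}
\end{proposition}
\begin{IEEEproof}
By (\ref{submod.eq}), each iteration has $\theta\ge(c(A_0)-c(F))/n$. Every iteration but the last lowers $c(A_0)$ by more than $\theta/2$, and so multiplies $c(A_0)-c(F)$ by at most $1-1/(2n)$. This difference is positive: some terminal $v'$ lies outside $A_0$, and $P_{A_0}(v,v')>0$ in (\ref{benefit.eq}). It is also a rational number of polynomial length, so the number of iterations is polynomial.

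At termination, $g_{A-t}(t)\ge\theta/2$ for all $t\in A$. By diminishing returns, $g_A(u)\le\theta$ for all $u\in F\setminus A$. Then (\ref{submod.eq}) gives $c(A)\le c(O)+k\theta$, and Proposition~\ref{remove.prop} gives
\[
(m-k)\,\theta/2\le2c(O)+k\theta .
\]
Thus $(m-3k)\theta\le4c(O)$, that is, $k\theta\le\eta^2c(O)$. Both claims follow.
\end{IEEEproof}

\begin{proposition}\label{prune.prop}
The prune stage stops after at most $n$ deletions, with $\mu\ge0$, $\one^\top\mu<m/2$, and $\delta_K(u)\le0$ for all $u\in F$. For every $T$ with $A\subseteq T\subseteq K$,
\begin{equation}
\delta_T=\delta_K+2P_T\mu. \label{split.eq}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Initially, $P_Kp$ vanishes on $F$. When $t$ is deleted, (\ref{rank.eq}) and (\ref{half.eq}) give
\[
P_{K-t}\,p=P_Kp+p_K(t)\,P_{K-t}e_t\ge P_Kp
\]
entrywise. Hence $\delta_K=-2P_Kp$ remains nonpositive on $F$.

The stopping rule ensures $\mu\ge0$. Since $\one^\top p_K=1$, the bound (\ref{half.eq}) gives
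\[
\one^\top\mu=\sum_{t\in A}p_K(t)-1<m/2 .
\]

Finally, the transpose of (\ref{nest.eq}) gives $P_Tp=P_Kp+P_Tp_K$. The vectors $p_K$ and $-\mu$ agree outside $A\subseteq T$, so $P_Tp_K=-P_T\mu$. Proposition~\ref{curv.prop} now gives (\ref{split.eq}).
\end{IEEEproof}

\begin{proposition}\label{thin.prop}
The thin stage stops after at most $n^5$ moves, with $|T|\le m(1+1/\eta)$ and
\begin{equation}
\delta_T(u)\le2\eta\,\nu(u)\quad\text{for all }u\in F. \label{thin.eq}
\end{equation}
\end{proposition}
\begin{IEEEproof}
We first bound the number of moves. Let
\[
\Phi(T)=\mu^\top P_T\mu+\frac{\eta^2}{2}\sum_{u\in T\setminus A}\nu(u)\ge0 .
\]
By (\ref{rank.eq}), $\omega_T(u)=\mu^\top(P_{T-u}-P_{T+u})\mu$. Each move therefore lowers $\Phi$ by at least $\eta^2\nu(u)/4\ge\eta^2c(A)/(4n)$. Here $c(A)>0$ because $A\ne F$.

To bound $\Phi(A)$, let $v'\in K\setminus A$. Since $\delta_K(v')=0$, (\ref{split.eq}) gives $\delta_A(v')\ge0$, so $P_A(v',v')\le\sigma_A(v')$. A walk from $v'$ visits $v$ before it meets $A$, so $\sigma_A(v')=\sigma_A(v)$. Applying (\ref{half.eq}) to the set $W$ shows that $p\le\frac12$ entrywise, whence $\|p\|_1\le|W|-1\le2n-1$. By Proposition~\ref{curv.prop} and (\ref{max.eq}),
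\begin{align}
P_A(v',v')&\le P_A(v,v)-2(P_Ap)(v)\nonumber\\
&\le(1+2\|p\|_1)P_A(v,v)\le4n\,c(A).\nonumber
\end{align}
Thus $\Phi(A)\le(m/2)^2\cdot4n\,c(A)\le n^3c(A)$. There are at most $4n^4/\eta^2$ moves, and $4/\eta^2<n$.

Next, we bound the size of the final set $T$. For $u\in T\setminus A$, the stopping rule and (\ref{col.eq}) give
\[
\frac{\eta^2\nu(u)}{4}\le\omega_T(u)=P_{T-u}(u,u)\,(\Pi_T^\top\mu)(u)^2 .
\]
Since $P_{T-u}(u,u)\le\nu(u)$, we have $(\Pi_T^\top\mu)(u)\ge\eta/2$. The entries of $\Pi_T^\top\mu$ are nonnegative and sum to $\one^\top\mu<m/2$. Hence $|T\setminus A|\le m/\eta$.

It remains to prove (\ref{thin.eq}). For $t\in K\setminus T$, the stopping rule gives
\[
(P_T\mu)(t)^2\le\eta^2\nu(t)P_T(t,t)\le\eta^2\nu(t)^2 .
\]
Also, $P_T\mu$ vanishes on $T$. So $P_T\mu\le\eta\nu$ on all of $K$. Now let $u\in F$ and $\pi=\pi_K(u)$. Since $P_K\mu=0$, (\ref{nest.eq}) gives
\[
(P_T\mu)(u)=\pi^\top P_T\mu\le\eta\,\pi^\top\nu .
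\]
We claim that $\pi^\top\nu\le\nu(u)$. Indeed,
\begin{align*}
&\sum_{t}\pi(t)P_A(t,t)\\
&\quad=\pi^\top P_A\pi+\sum_t\pi(t)(e_t-\pi)^\top P_A(e_t-\pi)\\
&\quad\le P_A(u,u)-P_K(u,u)+\sigma_K(u)\\
&\quad=P_A(u,u)+\delta_K(u)\le P_A(u,u).
\end{align*}
The first inequality uses (\ref{nest.eq}) for the first term and (\ref{pyth.eq}) for the sum. The last uses Proposition~\ref{prune.prop}. Adding $c(A)/n$ to both sides proves the claim. Thus $(P_T\mu)(u)\le\eta\nu(u)$, and (\ref{thin.eq}) follows from (\ref{split.eq}) and $\delta_K(u)\le0$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{main.thm}
For every connected graph, all gains $\kappa_v\in(0,\infty]$, every $1\le k\le n$, and every $\eps\in(0,1]$, the following hold.
\begin{enumerate}
\item Algorithm~\ref{short.alg} runs in polynomial time and returns at most $6000k/\eps^3$ nodes. For every leader set $S_0$ with $1\le|S_0|\le k$, these nodes include a nonempty set $S$ with $|S|\le|S_0|$ and $H(S)\le(1+\eps)H(S_0)$.
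\item The Search Algorithm evaluates $H$ on at most $(6000e/\eps^3)^k$ sets, and it returns a set $S$ of $k$ leaders with
\begin{equation}
H(S)\le(1+\eps)\Hopt. \label{main.eq}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Since $1/\eta\le11/\eps$, we have $m\le487k/\eps^2$ and $m(1+1/\eta)\le6000k/\eps^3$. If $n\le m$, property~1 is immediate. Otherwise, Propositions~\ref{anchor.prop}--\ref{thin.prop} give the size and the running time.

Let $O$ be the set of terminals of $S_0$; then $c(O)>0$ because $k<n$. Put
\[
M=\sum_{o\in O}b_O(o)P_A(o,o).
\]
Applying the Cauchy--Schwarz inequality twice, together with (\ref{benefit.eq}) and (\ref{anchor.eq}), gives
\begin{align*}
\Gamma_A(O)&=\sum_{o\in O\setminus A}\sum_{v\in V}\Pi_O(v,o)P_A(o,v)\\
&\le\sum_{o\in O\setminus A}\sqrt{b_O(o)P_A(o,o)\,g_A(o)}\le\eta\sqrt{Mc(O)} .
\end{align*}
Let $y=\sqrt{M/c(O)}$. By (\ref{share.eq}), applied to the set $A$, we have $y^2\le1+2\eta y$. Hence $y\le1+2\eta\le1.2$, and so
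\[
M\le1.44\,c(O),\qquad\Gamma_T(O)\le\Gamma_A(O)\le1.2\,\eta\,c(O).
\]
By (\ref{thin.eq}), $\sum_ob_O(o)\le n$, and (\ref{anchor.eq}),
\[
\sum_{o\in O}b_O(o)\delta_T(o)\le2\eta\big(M+c(A)\big)\le4.9\,\eta\,c(O).
\]
Theorem~\ref{move.thm} now gives $Z\subseteq T$ with $|Z|\le|O|$ and
\[
c(Z)\le(1+7.3\eta)\,c(O)\le(1+\eps)\,c(O).
\]
This proves property~1.

For property~2, take $S_0$ optimal. The shortlist has at least $k$ nodes and $H$ is non-increasing, so $S$ can be enlarged within the shortlist to exactly $k$ nodes. The count follows from $\binom{N}{k}\le(eN/k)^k$.
\end{IEEEproof}

The submodular function of~\cite{MP17} is $f(S)=2B-2H(S)$ for $S\ne\emptyset$. Since $\Hopt\le B/2$, its maximum $\hat f$ under the budget $k$ is at least $2\Hopt$. Thus (\ref{main.eq}) implies $f(S)\ge(1-\eps)\hat f$, in place of the factor $1-1/e$ behind (\ref{old.eq}).

\subsection{Lower Bounds}
We show that neither the exponent $k$ nor the dependence of the base on $\eps$ can be removed. The Exponential Time Hypothesis (ETH) states that 3-SAT with $N$ variables requires time $2^{\Omega(N)}$. Gap-ETH~\cite{D16,MR17} states the same for distinguishing satisfiable formulas with $O(N)$ clauses from those in which every assignment violates some fixed fraction of the clauses. We use two known results.

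\begin{itemize}
\item[(a)] There are constants $\Delta$ and $\gamma\in(0,1]$ with the following property. Given an $N$-node graph of maximum degree at most $\Delta$ and an integer $r\le N$, it is NP-hard to distinguish whether the smallest vertex cover has size at most $r$ or at least $r+\gamma N$. Under Gap-ETH, this cannot be done in time $2^{o(N)}$. These statements follow from the PCP theorem~\cite{ALMSS98} and from Gap-ETH, respectively, by the linear-size reductions of~\cite{PY91}.
\item[(b)] Under ETH, no algorithm decides in time $\phi(r)N^{o(r)}$, for any computable $\phi$, whether a regular $N$-node graph has an independent set of size $r$~\cite[Chs.~13--14]{CFK15}.
\end{itemize}
The link between coherence and vertex covers comes from the NP-hardness proofs in~\cite{MS12,LPSYZ18}, which we make quantitative.

\begin{theorem}\label{hard.thm}
Let $\ell$ denote the input length.
\begin{enumerate}
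\item There is $\eps_0>0$ such that approximating (\ref{LS.eq}) within $1+\eps_0$ is NP-hard and, under Gap-ETH, impossible in time $2^{o(k)}\mathrm{poly}(\ell)$. This holds for unit edge weights and a common constant gain.
\item Under ETH, no algorithm approximates (\ref{LS.eq}) on weighted graphs within $1+\eps$, for every given $\eps$, in time $\phi(k)(\ell/\eps)^{o(k)}$ with $\phi$ computable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Both reductions use a common gain $\kappa$. Suppose that $U$ is a set of followers, each of weighted degree $D$. Suppose also that $U$ spans $e(U)$ edges, all of unit weight, with adjacency matrix $J$. Put
\begin{equation}
\tau(U)=\tr{(DI-J)^{-1}}=\sum_{j\ge0}\frac{\tr{J^j}}{D^{j+1}}. \label{tau.eq}
\end{equation}
The series has nonnegative terms, and its terms with $j\le2$ sum to $|U|/D+2e(U)/D^3$. A principal submatrix of $Q_S^{-1}$ dominates the inverse of the same submatrix of $Q_S$, so $2H(S)\ge\tau(U)$. If $U=V\setminus S$, then
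\begin{equation}
2H(S)\le\tau(U)+n/\kappa. \label{upper.eq}
\end{equation}
To see this, apply (\ref{thomson.eq}) to $S'$ with $x=\sum_s\Pi_S(v,s)e_{s'}$. The pendant edges add $\sum_s\Pi_S(v,s)^2/\kappa\le1/\kappa$ to the energy $P_S(v,v)$.

For part~1, take a graph $G_0$ as in (a), with $N$ large, and let $D=\Delta+1$. Add $D$ hubs joined in a path, and join each node $u$ of $G_0$ to the first $D-\deg(u)$ hubs. Set $k=r+D$ and $\kappa=\lceil2D^3/\gamma\rceil$.

If $G_0$ has a vertex cover of size $r$, choose it together with the hubs. Since $n\le2N$, (\ref{upper.eq}) gives
\[
2\Hopt\le\frac{N-r}{D}+\frac{\gamma N}{D^3}\le2N .
\]
Suppose instead that every cover has size at least $r+\gamma N$. For any $S$ with $|S|\le k$, the followers $U$ in $G_0$ satisfy $|U|\ge N-r-D$ and $e(U)\ge\gamma N-D$. Hence
\[
2H(S)\ge\frac{N-r}{D}+\frac{2\gamma N}{D^3}-3 .
\]
A factor $1+\eps_0$ with $\eps_0=\gamma/(4D^3)$ separates the two cases, and $k=O(N)$.

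For part~2, take a $\Delta$-regular graph $G_0$ as in (b). We may assume $N\ge9(r+1)$, since otherwise exhaustive search takes time $2^{O(r)}$. Let $D=4N^4$, and join one hub $a$ to every node by an edge of weight $D-\Delta$. Set $k=r+1$, $\kappa=4nD^3$, and
\[
\tau_0=\frac{N-r}{D}+\frac{(N-2r)\Delta}{D^3}.
\]
It suffices to consider sets with $|S|=k$.

Suppose that $S=R+a$ and $U=V\setminus S$. Then $2e(U)=(N-2r)\Delta+2e(R)$. The terms of (\ref{tau.eq}) with $j\ge3$ sum to at most $2N\Delta^3/D^4\le1/(2D^3)$. Therefore $2H(S)\le\tau_0+3/(4D^3)$ if $R$ is independent, and $2H(S)\ge\tau_0+2/D^3$ if it is not.

Suppose that $a\notin S$. The edges leaving $S$ have total weight at most $kD$, so the effective resistance $P_S(a,a)$ is at least $1/(kD)$. Each of the $N-k$ followers $v$ in $G_0$ has $P_{S+a}(v,v)\ge1/D$ and $\Pi_{S+a}(v,a)\ge\frac12$. By (\ref{col.eq}) and (\ref{rank.eq}), $P_S(v,v)\ge1/D+1/(4kD)$. Since $c(S')\ge c(S'\cup S)=c(S)$ and $N-k\ge8k$,
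\[
2H(S)\ge\frac{N-k+2}{D}\ge\tau_0+\frac{2}{D^3}.
\]

As $\tau_0+3/(4D^3)\le1$, a factor $1+\eps$ with $\eps=D^{-3}$ decides whether $G_0$ has an independent set of size $r$. Both $\ell$ and $1/\eps$ are polynomial in $N$, so part~2 follows from (b).
\end{IEEEproof}

\section{Numerical Example}\label{numex.sec}
We illustrate the last two stages on a tree with $n=45$ nodes, unit edge weights, and all gains equal to $4$. A root $z$ has four children, and each child has ten leaves. For $k=1$, the root is optimal, with $H=47.625$, while a child gives $H=59.125$. The network is too small for the constants in Algorithm~\ref{short.alg}, so we choose the anchor by hand: $A$ consists of the terminals of the four children.

The benefit of $z'$ is $g_A(z')=23/48$, whereas the benefit of the terminal of any leaf exceeds $1$. A rule based on benefits thus prefers every leaf to the optimal node.

The excess ranks them the other way. We have $\sigma_A(z')=15/16$ and $P_A(z',z')=9/16$, so $\delta_A(z')=3/8$. The terminal of a leaf has excess $-9/8$. By (\ref{split.eq}), every terminal in $K\setminus A$ has $\delta_A\ge0$. Also $K\ne A$, because $\delta_K(z')\le0$. The prune stage therefore ends with $K=A+z'$ and $\mu(z')=1/3$. In the thin stage, $\omega_A(z')=1/16$ and $\nu(z')<1.7$, so $z'$ is added for every $\eta\le1/10$. The shortlist consists of the root and its four children, and it contains the optimal leader.

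\section{Conclusion}\label{conclusion.sec}
We have shown that every instance of $k$-leader selection can be reduced, in polynomial time and at a cost of a factor $1+\eps$ in coherence, to a choice among $O(k/\eps^3)$ nodes. The resulting approximation scheme has no additive error and applies to both noise-corrupted and noise-free leaders. Its running time, $(2/\eps)^{O(k)}$ times a polynomial, has the best possible form under ETH and Gap-ETH. We have not optimized the constants or the power of $1/\eps$ in the size of the shortlist. Nor do our results determine the best factor achievable in time polynomial in both $n$ and $k$; by Theorem~\ref{main.thm}, up to a factor $1+\eps$, that question reduces to instances in which only $O(k/\eps^3)$ nodes are eligible to lead.

\end{document}
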